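# Partial Optimism for Reshuffled Convex-Concave Min-Max Problems: Sharp Rates and Applications to Zeroth-Order Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic Gradient Descent Ascent with random reshuffling corrects each step by re-evaluating the previous sample. We ask how much of this correction should be applied. Let $\beta_k$ be its weight at position $k$ of an epoch of $n$ samples, and let $T$ be the number of epochs. For smooth convex-concave components, the method beats the with-replacement rate $T^{-1/2}$ if and only if the weights average to one half. In particular, full optimism and no optimism are equally slow. If only the sum is convex-concave, the criterion becomes $(n-k)\beta_k=k(1-\beta_{k+1})$ for all $k<n$. The ramp $\beta_k=k/(n+1)$ meets both criteria and has expected duality gap $O(T^{-1}+n^{-1/3}T^{-2/3})$. We prove a matching lower bound for this family of methods, and extend the upper bound to constrained and gradient-free problems.

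## 1 Introduction

Finite-sum problems are usually solved by passing repeatedly over the data in a fresh random order. In smooth convex minimization, this random reshuffling (RR) has a provable benefit. After $T\ge n$ passes over $n$ samples, the error is $O((nT^2)^{-1/3})$, compared with $O((nT)^{-1/2})$ for sampling with replacement [3, 4]. For convex-concave min-max problems, the best duality-gap bound we know for reshuffling without variance reduction is still $O((nT)^{-1/2})$ [2].

Maheshwari, Chiu, Mazumdar, Sastry and Ratliff [1] introduced a reshuffled optimistic method, OGDA-RR. At every iterate it evaluates both the next sample and the previous one, and it uses the latter for an optimistic correction. In their experiments it performs much like plain reshuffled descent-ascent, SGDA-RR, and they leave open which is better. This suggests a different question: *what weight should the second evaluation receive?*

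The weights zero and one turn out to be wrong by the same amount, in opposite directions. On a two-dimensional example, SGDA-RR is repelled from a point that need not be a solution, and OGDA-RR is attracted to it. No ordering of the data prevents this.

The second evaluation has a better use. The previous sample represents the data already seen in the epoch, and the next sample represents the data not yet seen. Weighting them by the sizes of these two groups removes the leading bias of reshuffling. This amounts to raising the optimism linearly during each epoch.

**Contributions.** We study
$$\min_x\max_y\ L(x,y),\qquad L=\frac1n\sum_{i=1}^nL_i,\qquad n\ge2. \tag{1}$$

I) We prove that ramped optimism has expected duality gap $O(T^{-1}+(nT^2)^{-1/3})$. The components need only have Lipschitz gradients, and the cost per step is that of OGDA-RR. To our knowledge, this is the first duality-gap bound for general smooth convex-concave problems in which reshuffling alone improves the exponent of $T$.

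II) We determine exactly which weights give this improvement, and we show that no weights give more.

III) We obtain the same rate under the constraints of [1]. A variant using four function values per step needs $O(\epsilon^{-3/2})$ epochs for accuracy $\epsilon$. The guarantee in [1], which uses two function values per step, requires more than order $\epsilon^{-4}$.

## 2 Related Work

**Reshuffling for Min-Max Optimization.** Yu et al. [2] analyze a reshuffled proximal point method, and [1] treats an explicit zeroth-order method. Both use the swap coupling of Nagaraj, Jain and Netrapalli [8]. We use this coupling too, carried one order further. Das et al. [5] and Emmanouilidis et al. [6] show that reshuffling helps under strong monotonicity. The latter also study operator norms in the monotone case.

The closest work is that of Chae, Yun and Kim [7]. They match an epoch to a deterministic extragradient step up to second order, using a half-length extrapolation, flip-flop ordering and anchoring. Under Lipschitz Hessians and a variance condition, they bound the squared operator norm by $\tilde O(T^{-1/3})$. The idea that a factor of one half fixes the second-order terms is therefore already in [7]. Our cancellation holds in expectation under ordinary reshuffling, controls the duality gap, and uses no Hessians. At this level of smoothness, the constant weight one half can fail.

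**Bias of Reshuffled Methods.** Smith et al. [10] identify the second-order bias of reshuffled SGD by backward error analysis. Emmanouilidis et al. [11] reduce the bias for quasi-strongly monotone problems by Richardson–Romberg extrapolation. A free constant weight on the optimistic correction appears in Mokhtari et al. [9] for deterministic problems.

**Full Gradients and Variance Reduction.** Methods that compute full gradients attain $O(1/T)$ or better [12], and we do not improve on them. As in [1–7], our subject is methods that move after each sample and store neither a full gradient nor a table of gradients.

## 3 Preliminaries

Write $u=(x,y)\in\mathbb R^d$, $F_i=(\nabla_xL_i,-\nabla_yL_i)$ and $F=\frac1n\sum_iF_i$. Problem (1) is unconstrained until Section 5.

**Assumption 3.1.**

(i) Each $F_i$ is $\ell$-Lipschitz.

(ii) The average $L$ is convex-concave and has a saddle point $u^\star$.

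(iii) The initial point satisfies $\|w^0-u^\star\|\le R$, and $\|F_i(u^\star)\|\le\ell R$ for all $i$.

Part (iii) only fixes the scale $R$. For $z=(z_x,z_y)$, define
$$\Delta(u;z)=L(x,z_y)-L(z_x,y),\qquad \Delta(u)=\Delta(u;u^\star),\qquad \operatorname{Gap}(u)=\max_{\|z-u^\star\|\le R}\Delta(u;z).$$
The criterion of [1] is $\Delta(u)$, and $0\le\Delta(u)\le\operatorname{Gap}(u)$. We prove upper bounds for the larger quantity and lower bounds for the smaller.

The function $\Delta(\cdot\,;z)$ is convex and satisfies $\Delta(u;z)\le\langle F(u),u-z\rangle$. Its gradient is $\ell$-Lipschitz and equals $F(z)$ at $z$. The same holds for the analogous function $\Delta_i$ when $L_i$ is convex-concave. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences, and $O(\cdot)$ in the proofs hides absolute constants.

## 4 Algorithms and Performance

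### 4.1 Optimism Profiles

A *profile* is a vector $\beta\in[0,1]^n$. We write $\bar\beta$ for its mean.

**Algorithm 1 ($\beta$-OGDA-RR).** For $t=0,\dots,T-1$:

1. Draw a fresh uniform permutation $\sigma$ of $[n]$, and set $u_0=w_0=w^t$.
2. For $k=1,\dots,n$, set
$$u_k=w_{k-1}-\eta_tF_{\sigma_k}(u_{k-1}),\qquad w_k=u_k-\beta_k\eta_t\big(F_{\sigma_k}(u_k)-F_{\sigma_k}(u_{k-1})\big).$$
3. Set $w^{t+1}=w_n$ and $\bar u^t=\frac1{n+1}\sum_{k=0}^nu_k$.

Output $\tilde u^T=\frac1T\sum_t\bar u^t$.

The profile $\beta\equiv0$ gives SGDA-RR. The profile $\beta\equiv1$ gives the OGDA-RR update of [1] with exact gradients, except that the last correction of an epoch is applied before the next epoch starts. Eliminating $u_k$ from the leading term gives
$$w_k=w_{k-1}-\eta_t\big[(1-\beta_k)F_{\sigma_k}(u_{k-1})+\beta_kF_{\sigma_k}(u_k)\big].\tag{2}$$
At the point $u_k$, the previous sample thus has weight $\beta_k$ and the next sample has weight $1-\beta_{k+1}$.

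**Definition 4.1.** A profile is *balanced* if $\bar\beta=1/2$. It is *stratified* if
$$(n-k)\beta_k=k(1-\beta_{k+1}),\qquad k=1,\dots,n-1.$$

Summing these equations shows that stratified profiles are balanced. The *ramp* $\beta^\circ_k=k/(n+1)$ is stratified. For $n\ge3$, no constant profile is.

### 4.2 Convergence Rates

**Theorem 4.1.** *Let Assumption 3.1 hold. Set $p=3$ in either of the following cases, and $p=2$ otherwise:*

*(a) $\beta$ is stratified;*

*(b) $\beta$ is balanced and every $L_i$ is convex-concave.*

*With the constant step size $\eta=\frac1{8n\ell}\min\{1,(n/T)^{1/p}\}$,*
$$\mathbb E\operatorname{Gap}(\tilde u^T)\le C\ell R^2\left(\frac1T+\frac1{n^{1/p}\,T^{1-1/p}}\right).$$
*In case (a), the $F_i$ may be arbitrary $\ell$-Lipschitz maps with $\|F_i(u^\star)\|\le\ell R$ whose average is uniformly within $\ell R/T$ of the saddle operator $F$ of $L$.*

The proof is in Appendix A. The next theorem shows that neither condition on $\beta$ can be relaxed. In it, $\hat u$ denotes any convex combination of the iterates $u_k$ of the $T$ epochs.

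**Theorem 4.2.** *In each case below, there is a problem satisfying Assumption 3.1 for which the stated bound holds.*

*(i) Let $b=|1-2\bar\beta|>0$, let $n$ be even, and let $T\ge n$. For all step sizes $\eta_t\in[0,1/(n\ell)]$, every sequence of permutations and every $\hat u$,*
$$\Delta(\hat u)\ge cb^2\,\ell R^2\,(nT)^{-1/2}.$$

*(ii) Let $\beta$ be balanced, and let $n\ge n_0$ be even, where $n_0$ is an absolute constant. For all deterministic step sizes $\eta_t\in[0,1/(n\ell)]$ and deterministic averaging weights,*
$$\mathbb E\Delta(\hat u)\ge c\,\ell R^2\,(nT^2)^{-1/3}.$$

*(iii) Let $\beta$ not be stratified, let $T\ge T_0(n,\beta)$, and fix a constant step size $\eta\le1/\ell$. For every $\hat u$,*
$$\mathbb E\Delta(\hat u)\ge c(n,\beta)\,\ell R^2\,T^{-1/2}.$$

*In (i) and (ii), the components are convex-concave quadratics on $\mathbb R^2$. These two bounds also hold for step sizes up to $1/\ell$, with an extra factor $1/n$.*

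The proof is in Appendix B. For fixed even $n\ge n_0$ and the best constant step size in $(0,1/\ell]$, the two theorems give the following worst-case rates.

| Profile | Every $L_i$ convex-concave | Only $L$ convex-concave |
|---|---|---|
| Unbalanced (SGDA-RR, OGDA-RR) | $\Theta(T^{-1/2})$ | $\Theta(T^{-1/2})$ |
| Balanced, not stratified ($\beta\equiv\frac12$) | $\Theta(T^{-2/3})$ | $\Theta(T^{-1/2})$ |
| Stratified (the ramp) | $\Theta(T^{-2/3})$ | $\Theta(T^{-2/3})$ |

*Remark.* Part (i) holds along every path, so even adaptively chosen orders cannot repair an unbalanced profile. It also holds in expectation for odd $n$, so both criteria for beating $T^{-1/2}$ are valid for all $n\ge2$. Appendix B.3 proves this and also treats the epoch convention and the gradient estimator of [1].

## 5 Applications to Constrained and Zeroth-Order Problems

Now let $u$ range over a compact convex set $\mathcal U=\mathcal X\times\mathcal Y$ of diameter $D$, with projection $P$. Suppose that each $L_i$ is $G$-Lipschitz and $\ell$-smooth on $\mathbb R^d$, and that $L$ is convex-concave. This is the setting of [1] without convexity of the components.

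Our analysis needs the iterate to depend only weakly on the order of the samples already seen, and projecting the iterate would destroy this property. We instead put the projection inside the operator, using the augmented Lagrangian [13, 14]. With a multiplier $\nu\in\mathbb R^d$, set
$$\tilde F_i(u,\nu)=\Big(F_i(u)+\ell\big(u+\nu-P(u+\nu)\big),\ \ \ell\big(P(u+\nu)-u\big)\Big).\tag{3}$$
This costs one projection per step.

For a gradient-free method, we reshuffle the $nd$ pairs of a sample $i$ and a coordinate $j$. Define $\tilde F_{ij}$ by replacing $F_i(u)$ in (3) with
$$g_{ij}(u)=\pm\,d\,\frac{L_i(u+\varepsilon e_j)-L_i(u)}{\varepsilon}\,e_j,$$
where the sign is positive for coordinates of $x$ and negative for coordinates of $y$. These maps need not be monotone even when every $L_i$ is convex-concave, so we use case (a) of Theorem 4.1.

**Theorem 5.1.** *Let $R=D+3G/\ell$. Run Algorithm 1 with the ramp from a point of $\mathcal U\times\{0\}$, and let $\hat u$ be the projection onto $\mathcal U$ of the $u$-block of its output.*

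*(i) With the maps $\tilde F_i$ and the step size of Theorem 4.1 for parameters $(n,4\ell)$,*
$$\mathbb E\max_{z\in\mathcal U}\Delta(\hat u;z)\le C\ell R^2\big(T^{-1}+(nT^2)^{-1/3}\big).$$

*(ii) With the maps $\tilde F_{ij}$, a radius $0<\varepsilon\le R/T$, and the step size for parameters $(nd,4d\ell)$,*
$$\mathbb E\max_{z\in\mathcal U}\Delta(\hat u;z)\le Cd\ell R^2\big(T^{-1}+(ndT^2)^{-1/3}\big).$$
*Each of the $ndT$ steps uses four values of individual losses.*

The proof is in Appendix C.

## 6 Conclusion

The second evaluation made by OGDA-RR can remove the leading bias of reshuffling. With suitable weights it improves the rate from $(nT)^{-1/2}$ to $(nT^2)^{-1/3}$ for $T\ge n$, and we have characterized these weights. Two questions remain open: the sharp dependence on $n$ for step sizes above $1/(n\ell)$, and the best dependence on $d$ in the gradient-free method.

## A Results for the Proof of Theorem 4.1

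### A.1 Lemmas for Theorem 4.1

By rescaling, assume $\ell=R=1$ in Appendices A and B. Consider one epoch started at a fixed point $w$, with $h=n\eta\le1/8$. Put $\Gamma=\max_i\|F_i(w)\|$, and let $B$ be the closed ball of radius $2h\Gamma$ about $w$. On $B$ we have $\|F_i\|\le2\Gamma$. By (2),
$$u_r=w-\eta\sum_{q<r}\big[(1-\beta_q)F_{\sigma_q}(u_{q-1})+\beta_qF_{\sigma_q}(u_q)\big]-\eta F_{\sigma_r}(u_{r-1}).\tag{4}$$

**Lemma A.1.** *For every order, all $u_k$ and $w_k$ lie in $B$. Writing $a_k=F_{\sigma_k}(u_{k-1})$,*
$$w_k-u_k=O(\eta^2\Gamma),\qquad u_k-u_{k-1}=-\eta a_k+O(\eta^2\Gamma).\tag{5}$$
*For every $z$, with $f_i(u)=\langle F_i(u),u-z\rangle$,*
$$\begin{aligned}\|w_k-z\|^2-\|w_{k-1}-z\|^2={}&-2\eta\big[(1-\beta_k)f_{\sigma_k}(u_{k-1})+\beta_kf_{\sigma_k}(u_k)\big]\\&+(1-2\beta_k)\eta^2\|a_k\|^2+O(\eta^3\Gamma^2).\end{aligned}\tag{6}$$

*Proof.* Membership in $B$ follows by induction from (4) and (2). We have
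$$\|w_k-u_k\|\le\eta\|u_k-u_{k-1}\|,\qquad u_k-u_{k-1}=w_{k-1}-u_{k-1}-\eta a_k.$$
Induction gives $\|u_k-u_{k-1}\|\le3\eta\Gamma$, and (5) follows.

By (2), the left side of (6) is
$$-\eta\big\langle(1-\beta_k)a_k+\beta_kF_{\sigma_k}(u_k),\ w_{k-1}+w_k-2z\big\rangle.$$
Up to $O(\eta^2\Gamma)$, the sum $w_{k-1}+w_k$ equals both $2u_{k-1}-\eta a_k$ and $2u_k+\eta a_k$. Use the first expression against $a_k$ and the second against $F_{\sigma_k}(u_k)$. Since $\langle F_{\sigma_k}(u_k),a_k\rangle=\|a_k\|^2+O(\eta\Gamma^2)$, this gives (6). ∎

Next we show that the order of two samples hardly matters once both have been processed.

**Lemma A.2.** *Exchange positions $j<k$ of $\sigma$, and mark the resulting iterates with primes. Then $\|u_r-u'_r\|=O(\eta\Gamma)$ for all $r$. Moreover,*
$$\|u_r-u'_r\|=O(\eta h\Gamma)\ \text{ for } r\ge k,\qquad \|w_n-w_n'\|=O(\eta h\Gamma).$$
*Consequently, for uniform $\sigma$,*
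$$\mathbb E\|w_n-\mathbb Ew_n\|^2=O(h^4\Gamma^2/n),\qquad\mathbb E\|\bar u-\mathbb E\bar u\|^2=O(h^2\Gamma^2/n).\tag{7}$$

*Proof.* Let $\delta=\max_r\|u_r-u'_r\|$. In (4), each position other than $j,k$ contributes at most $\eta\delta$ to the difference. Positions $j$ and $k$ contribute at most $4\eta\Gamma$ each. Hence $\delta\le h\delta+8\eta\Gamma$, which proves the first claim.

If $r\ge k$, then in both runs the two exceptional terms sum to
$$-\eta\big(F_{\sigma_j}(w)+F_{\sigma_k}(w)\big)+O(\eta h\Gamma).$$
The difference is therefore at most $h\delta+O(\eta h\Gamma)$. The same argument applies to $w_n$.

For (7), we use Maurey's martingale, which reveals $\sigma_1,\sigma_2,\dots$ in turn. The conditional laws given two possible next entries are coupled by one exchange. So if every exchange moves a vector $X(\sigma)$ by at most $\delta'$, the martingale increments have norm at most $\delta'$, and $\mathbb E\|X-\mathbb EX\|^2\le n\delta'^2$. ∎

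For real functions $f=(f_1,\dots,f_n)$ with average $\bar f$, define
$$Q_\beta(f)=\mathbb E\sum_{k=1}^n\big[(1-\beta_k)f_{\sigma_k}(u_{k-1})+\beta_kf_{\sigma_k}(u_k)\big].$$
A single function is read as $n$ copies of itself. In $Q_{\beta^\circ}$ only the weights change: the iterates are still those generated by $\beta$.

**Lemma A.3.** *Let each $f_i$ be $\Lambda$-Lipschitz on $B$, with $\Lambda\ge\Gamma$.*

*(i) If $\beta'$ is any stratified profile, then $Q_{\beta'}(f)=Q_{\beta'}(\bar f)+O(h^2\Lambda\Gamma)$.*

*(ii) For every $\beta$, we have $Q_\beta(f)=Q_{\beta^\circ}(f)+O(h\Lambda\Gamma)$.*

*(iii) If $\beta$ is balanced and each $\nabla f_i$ is 1-Lipschitz, the error in (ii) is $O(h^2\Lambda\Gamma)$.*

*Proof.* (i) The point $u_k$ depends only on $\sigma_1,\dots,\sigma_k$. Hence $\mathbb Ef_{\sigma_j}(u_k)=\mathbb Ef_{\sigma_{k+1}}(u_k)$ for $j>k$. For $j<k$, exchanging positions $j$ and $k$ preserves the law of $\sigma$, so Lemma A.2 gives
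$$\mathbb Ef_{\sigma_j}(u_k)=\mathbb Ef_{\sigma_k}(u'_k)=\mathbb Ef_{\sigma_k}(u_k)+O(\eta h\Lambda\Gamma).$$
Averaging over $j$ yields
$$\mathbb E\bar f(u_k)=\frac kn\,\mathbb Ef_{\sigma_k}(u_k)+\frac{n-k}n\,\mathbb Ef_{\sigma_{k+1}}(u_k)+O(\eta h\Lambda\Gamma)\tag{8}$$
for $0\le k\le n$, with terms of weight zero omitted.

Set $\beta'_0=0$ and $\beta'_{n+1}=1$. The two weights attached to $u_k$ in $Q_{\beta'}$ are $\beta'_k$ and $1-\beta'_{k+1}$. By stratification they are proportional to the weights in (8), and their sum is at most 2. Summing over $k$ proves (i).

(ii) The difference is
$$\sum_k(\beta_k-\beta_k^\circ)\,\mathbb E\big[f_{\sigma_k}(u_k)-f_{\sigma_k}(u_{k-1})\big],$$
and each bracket is $O(\eta\Lambda\Gamma)$.

(iii) By (5), each bracket is now $-\eta\langle\nabla f_{\sigma_k}(w),F_{\sigma_k}(w)\rangle+O(\eta h\Lambda\Gamma)$. The expectation of the leading term does not depend on $k$, and $\sum_k(\beta_k-\beta_k^\circ)=0$. ∎

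For the rest of Appendix A, translate so that $u^\star=0$.

**Lemma A.4.** *In the setting of Theorem 4.1, let $\rho=1+\|w\|$. For all $\|z\|\le1$,*
$$2h\,\Delta(\mathbb E\bar u;z)\le\|w-z\|^2-\mathbb E\|w_n-z\|^2+C\rho^2/T.\tag{9}$$

*Proof.* We have $\Gamma\le\rho$. Since $\|a_k\|^2=\|F_{\sigma_k}(w)\|^2+O(h\rho^2)$,
$$\eta^2\sum_k(1-2\beta_k)\,\mathbb E\|a_k\|^2=O\big((|1-2\bar\beta|+h)h^2\rho^2/n\big).$$
Summing (6) therefore gives, with $f_i$ as in Lemma A.1,
$$2\eta\,Q_\beta(f)\le\|w-z\|^2-\mathbb E\|w_n-z\|^2+O(h^p\rho^2/n).\tag{10}$$

Write $\phi=\Delta(\cdot\,;z)$ and, in case (b), $\phi_i=\Delta_i(\cdot\,;z)$. All of $f_i,\phi,\phi_i$ are $O(\rho)$-Lipschitz on $B$. Let $\approx$ denote equality up to $O(h^{p-1}\rho^2)$. Lemma A.3 gives the following chains.

- In case (a), by (i) and then (iii): $Q_\beta(f)\approx Q_\beta(\bar f)\ge Q_\beta(\phi)\approx Q_{\beta^\circ}(\phi)$.
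- In case (b), by (iii) and then (i): $Q_\beta(f)\ge Q_\beta((\phi_i)_i)\approx Q_{\beta^\circ}((\phi_i)_i)\approx Q_{\beta^\circ}(\phi)$.
- For $p=2$, by (ii) and then (i): $Q_\beta(f)\approx Q_{\beta^\circ}(f)\approx Q_{\beta^\circ}(\bar f)\ge Q_{\beta^\circ}(\phi)$.

By Jensen's inequality,
$$Q_{\beta^\circ}(\phi)=\frac n{n+1}\sum_{k=0}^n\mathbb E\phi(u_k)\ge n\,\phi(\mathbb E\bar u).$$
Substitute this in (10) and use $h^p/n\le1/T$.

If the average of the $F_i$ is only within $1/T$ of $F$, then $\bar f\ge\phi-O(\rho/T)$ on $B$. This adds $O(h\rho/T)$ in case (a), which is absorbed in (9). ∎

### A.2 Proof of Theorem 4.1

Let $\mathbb E_t$ condition on the epochs before $t$. Put $v^t=\mathbb E_t\bar u^t$ and $v=\frac1T\sum_tv^t$. Taking $z=0$ in (9) gives
$$1+\mathbb E\|w^{t+1}\|^2\le(1+C/T)\big(1+\mathbb E\|w^t\|^2\big).$$
Hence the second moments of $w^t$, $\tilde u^T$ and $v$ are $O(1)$.

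Let $M=\sum_t(w^{t+1}-\mathbb E_tw^{t+1})$. Since $Th^4\le n$, (7) and orthogonality of martingale increments give
$$\mathbb E\|M\|^2=O(1),\qquad\mathbb E\|\tilde u^T-v\|^2=O\Big(\frac{h^2}{nT}\Big)=O\Big(\frac1{h^2T^2}\Big).\tag{11}$$

Given the past, (9) holds for all $\|z\|\le1$ simultaneously. Summing it over $t$ and using convexity,
$$2hT\,\Delta(v;z)\le\sum_t\Big(\|w^t\|^2-\mathbb E_t\|w^{t+1}\|^2+\frac CT(1+\|w^t\|)^2\Big)+2\langle z,\,w^T-w^0-M\rangle.$$
Maximize over $z$ and then take expectations. This yields $\mathbb E\operatorname{Gap}(v)=O(1/(hT))$.

For $\|z\|\le1$ we have $\|\nabla_u\Delta(u;z)\|\le2+\|u\|$. Therefore
$$\operatorname{Gap}(\tilde u^T)\le\operatorname{Gap}(v)+\big(2+\|\tilde u^T\|+\|v\|\big)\|\tilde u^T-v\|.$$
By Cauchy–Schwarz and (11), $\mathbb E\operatorname{Gap}(\tilde u^T)=O(1/(hT))$. Substituting the value of $h$ proves the theorem. ∎

## B Results for the Proof of Theorem 4.2

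### B.1 Lemmas for Theorem 4.2

For parts (i) and (ii), take signs $s_i\in\{\pm1\}$ summing to zero, parameters $\lambda,\mu\in[0,1/4]$, and $x^\star\in\{0,1\}$. Define
$$L_i(x,y)=\frac{s_i}2xy+\frac\mu2(x-x^\star)^2-\frac{\mu+\lambda}2y^2.\tag{12}$$
With $J(x,y)=(y,-x)$, $E(x,y)=(0,y)$ and $u^\star=(x^\star,0)$,
$$F_i(u)=\frac{s_i}2Ju+\lambda Eu+\mu(u-u^\star),\qquad\Delta(u)\ge\frac\mu2(x-x^\star)^2.$$
We start at $w^0=(1-x^\star,0)$, so Assumption 3.1 holds with $\ell=R=1$.

Multiplying all losses by a factor in $(0,1]$ multiplies both $\Delta$ and the effective step sizes by that factor. We may therefore assume $h_t=n\eta_t\le cb$ in (i), at the cost of a factor $cb$, and $h_t\le c$ in (ii), at the cost of a constant. The same scaling gives the claim about step sizes up to $1/\ell$.

We also use a consequence of (2) and (4): if two systems of 1-Lipschitz maps differ by at most $\delta$ along one of their trajectories, then their iterates from a common starting point differ by at most $2h\delta$ during an epoch.

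**Lemma B.1.** *For (12) and every order, an epoch started at $w$ ends at*
$$w_n=(1+\kappa)w-h\lambda Ew+O\big((n\eta^3+h^2\lambda)\|w\|\big)+O\big(h\mu(\|w\|+x^\star)\big),$$
*where $\kappa=(1-2\bar\beta)h^2/(8n)$.*

*Proof.* First let $\lambda=\mu=0$ and identify $\mathbb R^2$ with $\mathbb C$. Then $\eta F_{\sigma_k}$ is multiplication by an imaginary number $\zeta_k$, with $\zeta_k^2=-\eta^2/4$ and $\sum_k\zeta_k=0$. By Lemma A.1, $|w_{k-1}|\ge(1-h)|w|$. Thus (2) and (5) give
$$w_k=\big(1-\zeta_k+\beta_k\zeta_k^2+O(\eta^3)\big)w_{k-1}=\exp\big(-\zeta_k+(\beta_k-\tfrac12)\zeta_k^2+O(\eta^3)\big)w_{k-1}.$$
Multiplying over $k$ gives $w_n=(1+\kappa+O(n\eta^3))w$.

Restoring $\lambda$ moves every iterate by $O(h\lambda\|w\|)$. In the sum of (2), the new terms contribute $-h\lambda Ew+O(h^2\lambda\|w\|)$, and the old terms change by $O(h^2\lambda\|w\|)$. Restoring $\mu$ gives the last error term. ∎

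**Lemma B.2.** *Let $\beta$ be balanced, $\lambda=1/4$ and $\mu=0$. For $h\le c$, $n\ge n_0$ and a uniform order,*
$$\mathbb E\|w_n\|^2\le(1-ch^3/n)\|w\|^2.$$

*Proof.* By linearity, let $\|w\|=1$. Write $u_k=(x_k,y_k)$ and $Y=\sum_{k=0}^{n-1}y_k^2$, so that $\sum_{k<n}|y_k|\le\sqrt{nY}$. Here
$$\langle F_i(u),u\rangle=\tfrac14y^2,\qquad\|F_i(u)\|^2=\tfrac14\|u\|^2+O(|y|\,\|u\|).$$

Summing (6) with $z=0$ up to position $k$ gives $\|u_k\|^2=1+O(\eta Y+n\eta^2)$. Since $\beta$ is balanced, it follows that
$$\eta^2\sum_k(1-2\beta_k)\|a_k\|^2=O\big(\eta^2\sqrt{nY}+n\eta^2(\eta Y+n\eta^2)\big).$$
Because $\eta^2\sqrt{nY}=\sqrt{\eta Y\cdot n\eta^3}$, this is at most $\eta Y/8+O(n\eta^3)$ for small $h$. Also $y_k^2\ge y_{k-1}^2/2-O(\eta^2)$, so the first terms of (6) sum to at most $-\eta Y/4+O(n\eta^3)$. Hence
$$\|w_n\|^2\le1-\eta Y/8+O(n\eta^3).\tag{13}$$

It remains to bound $\mathbb EY$ from below. Let $S_k=\sum_{j\le k}s_{\sigma_j}$. Summing (5) gives $x_k=x_0+O(\eta\sqrt{nY}+n\eta^2)$, and then
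$$y_k=y_0+\tfrac12\eta x_0S_k+O(\eta\sqrt{nY}+n\eta^2).$$
Thus $\sum_{k<n}(y_0+\eta x_0S_k/2)^2=O(Y+h^4/n)$. We have $\mathbb ES_k=0$ and $\mathbb ES_k^2=k(n-k)/(n-1)$, so the left side has expectation
$$ny_0^2+\eta^2x_0^2\,\frac{n(n+1)}{24}\ge\frac{h^2}{24}.$$
Therefore $\mathbb EY\ge ch^2$. Now (13) gives $\mathbb E\|w_n\|^2\le1-ch^3/n+Ch^3/n^2$, which suffices for $n\ge n_0$. ∎

**Lemma B.3.** *Let $p\in\{2,3\}$, $\alpha\in(0,1]$ and $h_t\in[0,1]$. Suppose that $r_0=0$ and*
$$0\le r_{t+1}\le(1-\alpha h_t^p)r_t+Ch_t\mu(1+r_t).$$
*If $\mu\le c\,\alpha^{1/p}T^{-(p-1)/p}$, with $c$ small in terms of $C$, then $r_t\le1/4$ for all $t\le T$.*

*Proof.* If $r_t<1/8$, then $r_{t+1}\le3/16$. If $1/8\le r_t\le1/4$, then
$$r_{t+1}-r_t\le\max_{h\ge0}\big(2C\mu h-\alpha h^p/8\big)=O\big((\mu^p/\alpha)^{1/(p-1)}\big)\le\frac1{16T}.$$
By induction, $r_t\le3/16+t/(16T)$. ∎

### B.2 Proof of Theorem 4.2

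**Part (i), $\bar\beta>1/2$.** Take $x^\star=1$, $\lambda=0$ and $\mu=cb/\sqrt{nT}$. By Lemma B.1, $r_t=\|w^t\|$ satisfies the hypothesis of Lemma B.3 with $p=2$ and $\alpha=b/(16n)$. Hence $\|w^t\|\le1/4$. Since $h_t$ is small, Lemma A.1 puts every iterate in the disc of radius $1/2$. Thus $\Delta(\hat u)\ge\mu/8$.

**Part (i), $\bar\beta<1/2$.** Take $x^\star=0$, $\lambda=c_1b/n$ and $\mu=c_2b/\sqrt{nT}$, and assume $h_t\le c_2b$. Here $c_1$ is small and $c_2$ is much smaller.

Suppose that an epoch starts at $(x,y)$ with $|y|\le x$. The first error term in Lemma B.1 is then at most $\kappa x/2$, where $\kappa=bh^2/(8n)$. The endpoint satisfies
$$x^+\ge(1+\kappa/2-Ch\mu)x,\qquad|y^+|\le(1+3\kappa/2-h\lambda+Ch\mu)x.$$
Since $T\ge n$, we have $\mu\le c_2b/n$, and so $\kappa+2Ch\mu\le h\lambda$. Hence $|y^+|\le x^+$, and the condition persists. Moreover,
$$\kappa/2-Ch\mu\ge-4C^2n\mu^2/b\ge-\frac1{4T}.$$
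The first coordinate of $w^t$ therefore stays at least $3/4$. By Lemma A.1, that of every iterate is at least $1/2$. Again $\Delta(\hat u)\ge\mu/8$. Together with the scaling factor $cb$, this proves (i).

**Part (ii).** Take $x^\star=1$, $\lambda=1/4$ and $\mu=c(nT^2)^{-1/3}$. An epoch differs from the corresponding epoch with $\mu=0$ by $O(h\mu(1+\|w\|))$. By Lemma B.2 and Minkowski's inequality, $r_t=(\mathbb E\|w^t\|^2)^{1/2}$ satisfies the hypothesis of Lemma B.3 with $p=3$ and $\alpha=c/n$. Every iterate then has $L^2$ norm at most $1/2$, and so does $\hat u$. Thus $\mathbb E\Delta(\hat u)\ge\mu/8$.

**Part (iii).** Here constants may depend on $n$ and $\beta$. The losses depend only on a scalar $x$, their average is $\mu(x-1)^2/2$, and $w^0=0$. It suffices to keep all iterates at most $3/4$ with probability at least $1/2$, for some $\mu$ of order $T^{-1/2}$.

If $\eta<T^{-1/2}$, take $F_i(x)=\mu(x-1)$ with $\mu=cT^{-1/2}$. Each epoch moves the iterate by $O(c/T)$, which suffices for small $c$.

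Now let $T^{-1/2}\le\eta\le1$. Choose $k<n$ with
$$\gamma=\frac{\beta_k}k-\frac{1-\beta_{k+1}}{n-k}\ne0.$$
Let $\xi_i=2^{i-1}$ for $i<n$, and $\xi_n=1-2^{n-1}$. These integers sum to zero, and $[k]$ is the only index set on which their sum is $m=2^k-1$. Let $\chi_1=\operatorname{sign}\gamma=-\chi_n$, with all other $\chi_i$ zero. Let $\psi:\mathbb R\to[0,1]$ be 3-Lipschitz, equal to 1 on $[-1/3,1/3]$ and to 0 outside $(-2/3,2/3)$. Put $a=2^{-n}$, $\theta=a/(6\sqrt T)$ and $\mu=c\theta$, and define
$$F_i(x)=a\xi_i+\theta\chi_i\,\psi\Big(m+\frac x{a\eta}\Big)+\mu(x-1).$$
These maps are 1-Lipschitz, satisfy $|F_i(1)|\le1$, and average to $\mu(x-1)$. By (4) and (2),
$$u_j=w-a\eta\sum_{q\le j}\xi_{\sigma_q}+O\big(\eta\theta(1+|w|)\big),\qquad w_n=w+O\big(\eta\theta(1+|w|)\big).\tag{14}$$

Suppose that $|w|\le a\eta/4$ and $T$ is large. By (14), the factor $\psi$ at $u_j$ equals 1 if $\{\sigma_1,\dots,\sigma_j\}=[k]$, and equals 0 otherwise. Therefore
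$$\frac{w_n-w}{\eta\theta}=-\mathbf 1\big\{\{\sigma_1,\dots,\sigma_k\}=[k]\big\}\big(\beta_k\chi_{\sigma_k}+(1-\beta_{k+1})\chi_{\sigma_{k+1}}\big)+O(c).$$
This variable is bounded. Its mean is $-|\gamma|/\binom nk+O(c)$, which is below a negative constant for small $c$. So for a small constant $\omega>0$, the function $V(w)=e^{\omega w/(\eta\theta)}$ satisfies $\mathbb EV(w_n)\le V(w)$.

If instead $w<-a\eta/4$, then (14) gives $w_n\le0$ for large $T$, so $V(w_n)\le1$. Hence $V(w^t)-t$ is a supermartingale until $w^t$ first exceeds $a\eta/4$. By optional stopping, this happens by time $T$ with probability at most
$$(T+1)e^{-\omega a/(4\theta)}=(T+1)e^{-3\omega\sqrt T/2}\le\tfrac12.$$
If it does not happen, (14) bounds every iterate by $a/4+1/2+O(\theta)\le3/4$. ∎

### B.3 Extensions of Part (i)

*Odd $n$.* Set one $s_i$ to zero and use random reshuffling. Each epoch map is affine and independent of its starting point. Its expectation satisfies Lemma B.1 with $\kappa$ multiplied by $1-1/n$. The proof of (i) therefore applies to the expected iterates. For deterministic step sizes and weights, Jensen's inequality gives the bound for $\mathbb E\Delta(\hat u)$.

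*The estimator of [1].* With the sign of its $y$-block reversed, the one-point estimator is unbiased for $F_i$ on quadratics. If Algorithm 1 uses it on (12), the expected iterates given the permutations obey the exact recursion. The bound again follows in expectation for deterministic step sizes and weights.

*The epoch convention of [1].* There, $\beta\equiv1$, the step sizes are non-increasing, and the last correction is carried into the next epoch with the new step size. While the iterates lie in the unit disc, this changes $u_0$ by $O(\eta_{t-1}^2)$ and $w_0$ by $O(\eta_{t-1}(\eta_{t-1}-\eta_t))$. Since $u_0$ enters the update with a factor $\eta_t$, the endpoint changes by
$$O(\eta_{t-1}^2-\eta_t^2)+O(\eta_t^3).$$
In the proof of Lemma B.3, the first terms sum to $O(\eta_0^2)$, and the second terms are absorbed by $\alpha h_t^2/16$. The iterates thus remain in the disc of radius $1/2$, where projection onto $[-1,1]^2$ has no effect. So (i) also holds for the projected OGDA-RR update of [1] with exact gradients.

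## C Proof of Theorem 5.1

For a compact convex set $\mathcal K$, define
$$H_{\mathcal K}(u,\nu)=\frac\ell2\big(\operatorname{dist}(u+\nu,\mathcal K)^2-\|\nu\|^2\big)=\max_g\Big\{\langle g,u\rangle-\max_{v\in\mathcal K}\langle g,v\rangle-\frac{\|g-\ell\nu\|^2}{2\ell}\Big\}.\tag{15}$$
The first expression shows that $H_{\mathcal K}$ is $3\ell$-smooth and convex in $u$. The second maximizes a function that is jointly concave in $(g,\nu)$, so $H_{\mathcal K}$ is concave in $\nu$. Hence
$$\tilde L=L(x,y)+H_{\mathcal X}(x,\nu_x)-H_{\mathcal Y}(y,\nu_y)$$
is $4\ell$-smooth, convex in $(x,\nu_y)$ and concave in $(y,\nu_x)$. Its saddle operator is the average of the $4\ell$-Lipschitz maps (3).

Let $u^\star$ be a saddle point of $L$ on $\mathcal U$, and put $\nu^\star=-F(u^\star)/\ell$. Then $P(u^\star+\nu^\star)=u^\star$, so
$$\tilde F_i(u^\star,\nu^\star)=\big(F_i(u^\star)-F(u^\star),\,0\big).$$
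These vectors average to zero and have norm at most $2G$. Thus Assumption 3.1 holds for $\tilde L$ with parameters $4\ell$ and $R$.

The gap function of $\tilde L$ is
$$\tilde\Delta\big((u,\nu);(z,\nu')\big)=\Delta(u;z)+H_{\mathcal U}(u,\nu')-H_{\mathcal U}(z,\nu).$$
For $z\in\mathcal U$, we have $H_{\mathcal U}(z,\nu)\le0$. Choose $\nu'$ of length $2G/\ell$ in the direction $u-Pu$, or $\nu'=0$ if $u\in\mathcal U$. Taking $g=\ell\nu'$ in (15) gives $H_{\mathcal U}(u,\nu')\ge2G\|u-Pu\|$. Since $\Delta(\cdot\,;z)$ is $2G$-Lipschitz,
$$\Delta(Pu;z)\le\tilde\Delta\big((u,\nu);(z,\nu')\big).$$
The point $(z,\nu')$ lies within distance $R$ of $(u^\star,\nu^\star)$. Part (i) now follows from Theorem 4.1(a).

For part (ii), note that
$$g_{ij}(u)=d\,e_je_j^\top\int_0^1F_i(u+s\varepsilon e_j)\,ds.$$
So each $\tilde F_{ij}$ is $4d\ell$-Lipschitz and has norm at most $(d+1)G\le4d\ell R$ at $(u^\star,\nu^\star)$. The average of these $nd$ maps differs from the saddle operator of $\tilde L$ by at most $\sqrt d\,\ell\varepsilon/2\le4d\ell R/T$. The last assertion of Theorem 4.1 applies with parameters $(nd,4d\ell)$, and the same comparison of gaps proves (ii). ∎
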